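\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{assumptionA}{Assumption (A)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\oP}{o_{\mathrm P}(1)}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\vecd}{\operatorname{vecd}^\circ}
\newcommand{\Fulan}{\mathcal F_{\mathrm{ulan}}}
\newcommand{\Ftarget}{\underline{\mathcal F}_{\mathrm{ulan}}}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\to}}

\title{Signed-rank inference in symmetric independent component models:\\
a proof by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model $X=LZ+\mu$, where $Z$ has independent symmetric marginals,
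Ilmonen and Paindaveine showed that one-step signed-rank estimators of $L$
are asymptotically normal under a broad class of densities and
semiparametrically efficient at a chosen target density. We give a short,
self-contained proof of this theorem and of its counterpart for tests. One
integration by parts formula does most of the work. Applied to the whole
sample, it gives contiguity through a linear differential inequality.
Applied to one observation, it gives the asymptotic linearity of the
signed-rank statistic. The argument needs no expansion of likelihood ratios,
none of Le Cam's three lemmas, and no general theorem on asymptotic linearity
or invariance.
\end{abstract}

\section{Introduction}

In the symmetric \emph{independent component} model, one observes $n$
independent copies of
\begin{equation}\label{model}
X=LZ+\mu,
\end{equation}
where $\mu\in\R^p$, $L$ is a suitably normalized invertible $p\times p$
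matrix, and $Z$ has independent marginals with unknown symmetric densities.
The parameter of interest is the \emph{mixing matrix} $L$.

Ilmonen and Paindaveine \cite{IP} based inference for $L$ on the marginal
signed ranks of the residuals. Their main result, Theorem~4.1 there, gives an
asymptotic representation and the limit law of a one-step estimator, whether
or not the target density $f$ equals the true density $g$, and shows that the
estimator is semiparametrically efficient when $g=f$. Their Theorem~3.1 is
the analogous result for tests.

The proofs in \cite{IP} draw on uniform local asymptotic normality, taken
from \cite{OPT}, on H\'ajek's projection theorem, and on the invariance
theorem of Hallin and Werker \cite{HW}. Above all, they require the
\emph{asymptotic linearity} of the signed-rank statistic. This is the hard
step, since the statistic is discontinuous in the parameter and the scores
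are unbounded. Its proof is omitted in \cite{IP}, as a long adaptation of
that of Proposition~A.1 in \cite{HOP}. The extension to asymmetric components
by Hallin and Mehta \cite{HM} also rests on local asymptotic normality and on
\cite{HW}.

The shortest complete route that we can assemble from the literature uses a
general linearity theorem, such as those of van der Vaart
\cite[Proposition~A.10]{vdV88}, Schick \cite{Schick}, or Hallin, van den Akker
and Werker \cite{HAW}. One proves differentiability in quadratic mean at $g$,
expands the likelihood ratio, deduces contiguity from Le Cam's first lemma,
and then checks the hypotheses of the general theorem, which has a proof of
its own. Local powers further call for Le Cam's third lemma.

We replace this chain by two elementary arguments. Both use the fact that
residuals at a nearby parameter value are a small affine perturbation of the
true ones. First, along such a perturbation, integration by parts shows that
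the (smoothed) probability $m$ of any event satisfies
$m'\leq\kappa m+\varepsilon$ for every $\kappa>0$, where $\varepsilon$ is
asymptotically a Gaussian tail in $\kappa$. This gives contiguity. Second, the
signed-rank statistic is close to a sum of \emph{smooth} functions of the
residuals, and by contiguity it stays close after the perturbation. Linearity
then reduces to Taylor's formula, and the same integration by parts identifies
the slope.

Several ingredients are borrowed. Approximating scores and controlling the
error by contiguity is a classical device of rank theory; see
\cite{HS,Jur,HOP}. Lemma~\ref{hajek} is H\'ajek's argument
\cite[Chapter~V]{HS}, in the product form used in \cite{IP}. The one-step
calculation and the use of discrete estimators are due to Le Cam; see
\cite[Lemma~4.4]{Kreiss}. Efficient scores for independent component models
were obtained by projection in \cite{AC,CB}. We reprove what we need of all
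this. Our contiguity lemma is an asymptotic analogue of the principle, going
back to Skorokhod, that an exponentially integrable logarithmic derivative
implies quasi-invariance; see \cite{Cruzeiro,SW}. We have not seen that
principle used in place of local asymptotic normality in rank theory.

Section~\ref{secmodel} sets up the model and identifies the efficiency bound.
Sections~\ref{sectest} and~\ref{secestim} state the results on testing and on
estimation. Appendix~\ref{apptech} states the technical results, and
Appendix~\ref{appproofs} contains the proofs. Appendix~\ref{appscores}, which
the proofs do not use, shows that our condition on the scores is necessary.

\section{The model, signed ranks and the efficiency bound}\label{secmodel}

\subsection{The model}

We follow the notation of \cite{IP}, without the subscript that marks the
$L$-part of a central sequence. Let $p\geq2$. The matrix $L$ ranges over the
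set $\mathcal M_{1p}$ of invertible matrices with unit diagonal whose
column-normalized version $B$ satisfies $|B_{rr}|>|B_{rs}|$ for $r<s$. Write
$\vecd A=C\vect A$ for the vector of off-diagonal entries of $A$, so that
$C'\vecd H=\vect H$ when $H$ has zero diagonal. The parameter
$\vartheta=(\mu',(\vecd L)')'$ ranges over an open set
$\Theta\subset\R^{p^2}$. With $M_L:=C(I_p\otimes L^{-1})'$, we have
\begin{equation}\label{ML}
M_L'\vecd H=\vect(L^{-1}H)\qquad\text{when $H$ has zero diagonal.}
\end{equation}

Let $\mathcal F$ be the class of densities $g(z)=\prod_r g_r(z_r)$ with
symmetric factors, at most one of them Gaussian. Let $\Fulan$ be the subclass
in which each $g_r$ is absolutely continuous and, with
$\varphi_{g_r}:=-g_r'/g_r$,
\[
\int\bigl(y^2+\varphi_{g_r}^2(y)+y^2\varphi_{g_r}^2(y)\bigr)g_r(y)\,dy<\infty .
\]
Put $\varphi_g(z):=(\varphi_{g_1}(z_1),\dots,\varphi_{g_p}(z_p))'$. When $Z$
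has density $g$, the distribution functions of $Z_r$ and $|Z_r|$ are $G_r$ and
$G_{+r}$; for a density $f$, they are $F_r$ and $F_{+r}$. The law of a sample
$X_1,\dots,X_n$ from (\ref{model}) is $\Prob^{(n)}_{\vartheta,g}$. The
residuals are $Z_i(\vartheta):=L^{-1}(X_i-\mu)$, and boldface letters denote
$n$-tuples, as in $\mathbf Z(\vartheta)$. Limits are taken as $n\to\infty$
unless stated otherwise.

An estimator with values in $\Theta$ is \emph{locally asymptotically discrete}
if, for each $c>0$, the number of its possible values within distance
$cn^{-1/2}$ of $\vartheta$ stays bounded.

\subsection{Signed ranks and cross-information}

A target density $f\in\Fulan$ determines the square-integrable scores
$a_r:=\varphi_{f_r}\circ F_{+r}^{-1}$ and $b_r:=F_{+r}^{-1}$ on $(0,1)$. We
write $f\in\Ftarget$ if each $\varphi_{f_r}$ is continuous on $\R$ and each
$K=a_r$ satisfies
\begin{equation}\label{riemann}
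\frac1n\sum_{i=1}^nK^2\Bigl(\frac{i}{n+1}\Bigr)\to\int_0^1K^2(u)\,du .
\end{equation}
In place of (\ref{riemann}), \cite{IP} requires $\varphi_{f_r}$ to be a
difference of two increasing functions. With the usual understanding that both
are square-integrable under $f_r$, this implies (\ref{riemann}); see
Lemma~\ref{hajek}(i). Without that understanding (\ref{riemann}) can fail, but
then so does the conclusion of Theorem~\ref{thmestim}; see
Appendix~\ref{appscores}. No generality is therefore lost.

For $\mathbf z=(z_1,\dots,z_n)\in(\R^p)^n$, let $S_{ir}$ be the sign of
$z_{ir}$ and let $R_{ir}:=\#\{j:|z_{jr}|\leq|z_{ir}|\}$. Define
$\underline T(\mathbf z)$ and $T(\mathbf z)$ as the $p\times p$ matrices with
zero diagonal and, for $r\neq s$,
\[
\underline T_{rs}(\mathbf z):=\frac1{\sqrt n}\sum_{i=1}^nS_{ir}S_{is}\,
a_r\Bigl(\frac{R_{ir}}{n+1}\Bigr)b_s\Bigl(\frac{R_{is}}{n+1}\Bigr),
\qquad
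T_{rs}(\mathbf z):=\frac1{\sqrt n}\sum_{i=1}^n\psi_{rs}(z_i).
\]
Here, for $z\in\R^p$,
\[
\psi_{rs}(z):=\varphi_{f_r}(h_r(z_r))\,h_s(z_s),\qquad
h_r(y):=F_r^{-1}(G_r(y))=\operatorname{sign}(y)\,b_r(G_{+r}(|y|)),
\]
with $\psi_{rr}:=0$, and with $h_r:=0$ on the $g_r$-null set where
$G_r\in\{0,1\}$. The signed-rank central sequence and its i.i.d.\ counterpart
are
\[
\underline\Delta^*_{\vartheta,f}:=M_L\vect\underline T(\mathbf Z(\vartheta)),
\qquad
\Delta^*_{\vartheta,f,g}:=M_L\vect T(\mathbf Z(\vartheta)).
\]

For $Z$ with density $g\in\Fulan$ and $r\neq s$, the cross-information
coefficients are
\begin{align*}
\gamma_{rs}(f,g)&:=\E[\varphi_{f_r}(h_r(Z_r))\varphi_{g_r}(Z_r)]\;\E[h_s(Z_s)Z_s],\\
\rho_{rs}(f,g)&:=\E[h_r(Z_r)\varphi_{g_r}(Z_r)]\;\E[\varphi_{f_s}(h_s(Z_s))Z_s].
\end{align*}
Let $G_{f,g}$ be the $p^2\times p^2$ matrix that sends $\vect A$ to the
vectorization of the matrix with zero diagonal and off-diagonal entries
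$\gamma_{rs}(f,g)A_{rs}+\rho_{sr}(f,g)A_{sr}$. As in \cite{IP}, set
\begin{equation}\label{Gamma}
\Gamma^*_{L,f,g}:=M_LG_{f,g}M_L',\qquad\Gamma^*_{L,f}:=\Gamma^*_{L,f,f}.
\end{equation}

\subsection{The efficiency bound}

Let $f\in\Ftarget$. Since $f_r'=-\varphi_{f_r}f_r$ with $\varphi_{f_r}$
continuous, $f_r$ is positive and continuously differentiable. Differentiating
the log-density of one observation, with residual $Z$, gives the scores
\begin{equation}\label{scores}
(L^{-1})'\varphi_f(Z)\quad\text{for }\mu,\qquad
M_L\vect(\varphi_f(Z)Z'-I_p)\quad\text{for }\vecd L .
\end{equation}
Let $\Delta_{\vartheta,f}$ be $n^{-1/2}$ times the sum of the latter over the
sample.

We use the standard definitions \cite{BKRW}. The \emph{nuisance tangent space}
is the closed linear span of the scores for $\mu$ and the scores of regular
paths of symmetric densities through one of the $f_r$. The \emph{efficient
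score} is the score for $\vecd L$ minus its projection on that space. Its
normalized sum is the \emph{efficient central sequence}, and its covariance
matrix is the \emph{efficient information}. (Regular means differentiable in
quadratic mean. By \cite[Lemma~7.6]{vdV98}, this holds, with the usual score,
when the root density is continuously differentiable in the parameter and the
Fisher information is finite and continuous. That covers (\ref{scores}) and
the scale families of the $f_r$, and it serves only to match our scores with
these definitions.)

The next result contains Theorem~2.1 of \cite{IP}. Like the two that follow,
it is proved in Appendix~\ref{appproofs}.

\begin{theorem}\label{thmbound}
Fix $\vartheta\in\Theta$ and $f\in\Ftarget$.
\textup{(i)} The efficient central sequence at $f$ is
$\Delta^*_{\vartheta,f,f}$. The efficient information is $\Gamma^*_{L,f}$, and
it is positive definite.
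\textup{(ii)} Let $\mathcal S$ be the $\sigma$-field generated by the signs
and ranks $S_{ir},R_{ir}$ of $\mathbf Z(\vartheta)$. Under
$\Prob^{(n)}_{\vartheta,f}$,
\[
\underline\Delta^*_{\vartheta,f}=\Delta^*_{\vartheta,f,f}+o_{L^2}(1)
=\E[\Delta_{\vartheta,f}\mid\mathcal S]+o_{L^2}(1).
\]
\end{theorem}

Accordingly, as in \cite{IP}, an estimator $\hat L$ is
\emph{semiparametrically efficient at $f$} if
$\sqrt n\vecd(\hat L-L)\tolaw\mathcal N(0,(\Gamma^*_{L,f})^{-1})$ under
$\Prob^{(n)}_{\vartheta,f}$. A test of $L=L_0$ with asymptotic level $\alpha$
is semiparametrically efficient at $f$ if its limiting power under $f$ at
$\vecd L=\vecd L_0+n^{-1/2}\tau_2$ is
\begin{equation}\label{power}
\Prob\bigl[\chi^2_{p(p-1)}(\tau_2'\Gamma^*_{L_0,f}\tau_2)>\chi^2_{p(p-1),1-\alpha}\bigr].
\end{equation}
Here $\chi^2_k(\delta)$ is a chi-square variable with noncentrality $\delta$,
and $\chi^2_{k,1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_k(0)$.

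\section{Hypothesis testing}\label{sectest}

Consider $\mathcal H_0:L=L_0$. Let $\hat\vartheta_0=(\hat\mu',(\vecd L_0)')'$
be locally asymptotically discrete and root-$n$ consistent under
$\mathcal H_0$. The test of \cite{IP} rejects when
\[
\underline Q_f:=(\underline\Delta^*_{\hat\vartheta_0,f})'
(\Gamma^*_{L_0,f})^{-1}\underline\Delta^*_{\hat\vartheta_0,f}
>\chi^2_{p(p-1),1-\alpha}.
\]

\begin{theorem}\label{thmtest}
Fix $f\in\Ftarget$, $g\in\Fulan$, $\vartheta_0=(\mu',(\vecd L_0)')'$ and
$\tau=(\tau_1',\tau_2')'\in\R^p\times\R^{p(p-1)}$.
\textup{(i)} Under $\Prob^{(n)}_{\vartheta_0+n^{-1/2}\tau,g}$,
\[
\underline Q_f\tolaw\chi^2_{p(p-1)}\bigl(\tau_2'(\Gamma^*_{L_0,f,g})'
(\Gamma^*_{L_0,f})^{-1}\Gamma^*_{L_0,f,g}\tau_2\bigr).
\]
\textup{(ii)} The test has asymptotic level $\alpha$ under
$\Prob^{(n)}_{\vartheta_0,g}$.
\textup{(iii)} It is semiparametrically efficient at $f$.
\end{theorem}

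\section{Point estimation}\label{secestim}

The one-step construction takes the following inputs.

\begin{assumptionA}
Under $\Prob^{(n)}_{\vartheta,g}$, the estimator
$\tilde\vartheta=(\tilde\mu',(\vecd\tilde L)')'$ is root-$n$ consistent and
locally asymptotically discrete, and $\hat\gamma_{rs}$ and $\hat\rho_{rs}$ are
consistent for $\gamma_{rs}(f,g)$ and $\rho_{rs}(f,g)$, for all $r\neq s$.
\end{assumptionA}

In \cite{IP}, $\hat\gamma_{rs}$ and $\hat\rho_{rs}$ are also assumed to be
discrete, which we do not need. Let $\hat\Gamma$ result from substituting
$\tilde L$, $\hat\gamma_{rs}$ and $\hat\rho_{rs}$ in (\ref{Gamma}). The
one-step $R$-estimator is given by
\begin{equation}\label{onestep}
\vecd\hat{\underline L}_f:=\vecd\tilde L
+n^{-1/2}\hat\Gamma^{-1}\underline\Delta^*_{\tilde\vartheta,f}
\end{equation}
whenever this defines an element of $\mathcal M_{1p}$, and by $\tilde L$
otherwise. The main theorem involves the inverse of $\Gamma^*_{L,f,g}$, whose
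existence is presupposed here, as it is in \cite{IP}. For $g=f$, it follows
from Theorem~\ref{thmbound}.

\begin{theorem}\label{thmestim}
Fix $\vartheta\in\Theta$, $f\in\Ftarget$ and $g\in\Fulan$, and let
Assumption~\textup{(A)} hold.
\textup{(i)} Under $\Prob^{(n)}_{\vartheta,g}$,
\begin{align}
\sqrt n\vect(\hat{\underline L}_f-L)
&=C'(\Gamma^*_{L,f,g})^{-1}\underline\Delta^*_{\vartheta,f}+\oP\label{rep1}\\
&=C'(\Gamma^*_{L,f,g})^{-1}\Delta^*_{\vartheta,f,g}+\oP\label{rep2}\\
&\tolaw\mathcal N\bigl(0,\,C'(\Gamma^*_{L,f,g})^{-1}\Gamma^*_{L,f}
(\Gamma^*_{L,f,g})^{-1\prime}C\bigr).\label{rep3}
\end{align}
\textup{(ii)} For $g=f$, the estimator $\hat{\underline L}_f$ is
semiparametrically efficient.
\end{theorem}

\appendix

\section{Signed ranks under affine perturbations}\label{apptech}

In Appendices~\ref{apptech} and~\ref{appproofs}, $f\in\Ftarget$, and
$Z,Z_1,Z_2,\dots$ are i.i.d.\ random vectors with density $g\in\Fulan$. We
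begin with H\'ajek's representation, for which $g\in\mathcal F$ suffices.

\begin{lemma}\label{hajek}
\textup{(i)} Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$, and let $R$ be
the rank of $U_1$ among $U_1,\dots,U_n$. An almost everywhere continuous,
square-integrable $K$ satisfies \textup{(\ref{riemann})} if and only if
$K(R/(n+1))\to K(U_1)$ in $L^2$. This holds for every difference of two
monotone square-integrable functions.
\textup{(ii)} $\underline T(\mathbf Z)=T(\mathbf Z)+o_{L^2}(1)$.
\end{lemma}

Now perturb the sample. For bounded deterministic sequences of matrices $A_n$
and vectors $d_n$, put
\begin{equation}\label{perturb}
Y_i:=Z_i+n^{-1/2}v_n(Z_i),\qquad v_n(z):=A_nz+d_n .
\end{equation}

\begin{lemma}\label{contig}
If $B_n\subset(\R^p)^n$ are Borel sets with $\Prob[\mathbf Z\in B_n]\to0$, then
$\Prob[\mathbf Y\in B_n]\to0$.
\end{lemma}

\begin{theorem}\label{linear}
$\vect\underline T(\mathbf Y)=\vect T(\mathbf Z)+G_{f,g}\vect A_n+\oP$.
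\end{theorem}

In terms of the parameter, this gives a single expansion that serves for
estimators and for tests, under the null and under local alternatives.

\begin{corollary}\label{aligned}
Let $\vartheta_n=\vartheta+O(n^{-1/2})$ be deterministic, with components
$\mu_n$ and $L_n$. Let $\check\vartheta$, with matrix component $\check L$, be
locally asymptotically discrete and root-$n$ consistent under
$\Prob^{(n)}_{\vartheta,g}$. Then, under $\Prob^{(n)}_{\vartheta_n,g}$,
\begin{equation}\label{expansion}
\underline\Delta^*_{\check\vartheta,f}=\Delta^*_{\vartheta_n,f,g}
-\Gamma^*_{L,f,g}\sqrt n\vecd(\check L-L_n)+\oP,
\end{equation}
and $\Delta^*_{\vartheta_n,f,g}\tolaw\mathcal N(0,\Gamma^*_{L,f})$.
\end{corollary}

\section{Proofs}\label{appproofs}

\subsection{Two identities}

For an affine map $v(z)=Az+d$, put
\[
\ell_v(z):=\varphi_g(z)'v(z)-\operatorname{tr}A=(d',(\vect A)')\,\xi(z),
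\qquad
\xi(z):=\begin{pmatrix}\varphi_g(z)\\ \vect(\varphi_g(z)z'-I_p)\end{pmatrix}.
\]
Since $g_r'=0$ almost everywhere on $\{g_r=0\}$, we have
$\operatorname{div}(gv)=-\ell_vg$ almost everywhere. Integration by parts in
each coordinate gives
\begin{equation}\label{ibp}
\E[v(Z)'\nabla\chi(Z)]=\E[\chi(Z)\ell_v(Z)],\qquad\chi\in C^1_c(\R^p).
\end{equation}
The vector $\xi(Z)$ is square-integrable because $g\in\Fulan$. It is centered:
apply (\ref{ibp}) to $\chi(\cdot/k)$, with $\chi=1$ near the origin, and let
$k\to\infty$.

For $r\neq s$, the function $\psi_{rs}$ is odd in $z_r$ and odd in $z_s$. It is
therefore orthogonal in $L^2(g)$ to every function that does not involve both
coordinates. Only the terms $A_{rs}\varphi_{g_r}(z_r)z_s$ and
$A_{sr}\varphi_{g_s}(z_s)z_r$ of $\ell_v$ involve both, so
\begin{equation}\label{cross}
\E[\psi_{rs}(Z)\ell_v(Z)]=\gamma_{rs}(f,g)A_{rs}+\rho_{sr}(f,g)A_{sr}.
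\end{equation}
The law of $\psi(Z)$ does not depend on $g$, as $h_r$ carries $g_r$ to $f_r$.
For $g=f$ and $k\neq l$, we have $\psi_{kl}=\ell_v$ with $v(z)=z_le_k$, where
$e_k$ is the $k$th basis vector. Hence (\ref{cross}) also shows that the
centered vector $\vect\psi(Z)$ has covariance matrix $G_{f,f}$, and
\begin{equation}\label{clt}
\vect T(\mathbf Z)\tolaw\mathcal N(0,G_{f,f}).
\end{equation}

\subsection{Proofs of the results of Appendix~\ref{apptech}}

\begin{proof}[Proof of Lemma~\ref{hajek}]
(i) By the law of large numbers, $R/(n+1)\to U_1$ almost surely, so
$K(R/(n+1))\to K(U_1)$ almost surely. Convergence in $L^2$ is then equivalent
to convergence of second moments (Riesz--Scheff\'e), which is (\ref{riemann}).
The functions with this property thus form a vector space. It contains every
nonnegative monotone square-integrable $K$, by comparison of the sum with the
integral. Taking positive and negative parts gives the last claim.

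(ii) The $U_{ir}:=G_{+r}(|Z_{ir}|)$ are i.i.d.\ uniform, with ranks $R_{ir}$.
For $r\neq s$, the products $S_{ir}S_{is}$, $i=1,\dots,n$, are i.i.d.\
symmetric signs, independent of the $U$'s. Consequently,
\[
\E\bigl[(\underline T_{rs}(\mathbf Z)-T_{rs}(\mathbf Z))^2\bigr]
=\E\Bigl[\Bigl(a_r\Bigl(\frac{R_{1r}}{n+1}\Bigr)b_s\Bigl(\frac{R_{1s}}{n+1}\Bigr)
-a_r(U_{1r})b_s(U_{1s})\Bigr)^2\Bigr].
\]
Both factors converge in $L^2$ by (i), since $a_r$ satisfies (\ref{riemann})
and $b_s$ is monotone. Coordinates $r$ and $s$ are independent, so the product
converges in $L^2$ too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{contig}]
Take $n$ so large that $\|n^{-1/2}A_n\|\leq1/2$. Let $\Phi\in C^1_c((\R^p)^n)$
with $0\leq\Phi\leq1$. For $t\in[0,1]$, put
\[
\Phi_t(\mathbf z):=\Phi\bigl(z_1+tn^{-1/2}v_n(z_1),\dots,z_n+tn^{-1/2}v_n(z_n)\bigr),
\qquad m(t):=\E[\Phi_t(\mathbf Z)].
\]
The $\Phi_t$ are supported in a common compact set. By the chain rule,
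\[
\partial_t\Phi_t(\mathbf z)=\frac1{\sqrt n}\sum_{i=1}^nw(z_i)'\nabla_{z_i}\Phi_t(\mathbf z),
\qquad w:=(I_p+tn^{-1/2}A_n)^{-1}v_n .
\]
The map $w$ is affine, and its coefficient vector has norm at most a constant
$c$ that depends on neither $n$ nor $t$. Let
$W_n:=c\,\|n^{-1/2}\sum_i\xi(Z_i)\|$. Applying (\ref{ibp}) to each $Z_i$, with
the other observations held fixed, we get for every $\kappa>0$
\[
m'(t)=\E\Bigl[\Phi_t(\mathbf Z)\frac1{\sqrt n}\sum_{i=1}^n\ell_w(Z_i)\Bigr]
\leq\E[\Phi_t(\mathbf Z)W_n]\leq\kappa\,m(t)+\E[(W_n-\kappa)_+].
\]
Multiplying by $e^{-\kappa t}$ and integrating yields
$m(1)\leq e^\kappa\{m(0)+\E[(W_n-\kappa)_+]\}$. Such functions $\Phi$
approximate the indicator of $B_n$ in $L^1$ of the sum of the laws of
$\mathbf Z$ and $\mathbf Y$. Hence
\[
\Prob[\mathbf Y\in B_n]\leq e^\kappa\bigl\{\Prob[\mathbf Z\in B_n]+\E[(W_n-\kappa)_+]\bigr\}.
\]
By the central limit theorem, $W_n$ converges in law to the norm $W$ of a
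Gaussian vector. As $\E[W_n^2]$ is constant, the $W_n$ are uniformly
integrable. Using $x_+\leq e^{2x}$, we obtain
\[
\limsup_n\Prob[\mathbf Y\in B_n]\leq e^\kappa\,\E[(W-\kappa)_+]\leq e^{-\kappa}\,\E[e^{2W}].
\]
The last expectation is finite. Let $\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
Fix $r\neq s$, and choose $\chi_n\in C_c^\infty(\R^p)$ converging to
$\psi_{rs}$ in $L^2(g)$. Replacing $\chi_n$ by its odd part in $z_r$, we may
assume that $\E[\chi_n(Z)]=0$. Starting the sequence with the zero function
and repeating each term often enough, we may also assume that the gradient and
Hessian of $\chi_n$ are bounded in norm by $n^{1/4}$. Put
\[
D_n(\mathbf z):=\underline T_{rs}(\mathbf z)-\frac1{\sqrt n}\sum_{i=1}^n\chi_n(z_i).
\]
By Lemma~\ref{hajek}(ii),
$\|D_n(\mathbf Z)\|_{L^2}\leq o(1)+\|\psi_{rs}-\chi_n\|_{L^2(g)}\to0$.
Lemma~\ref{contig}, with $B_n=\{|D_n|>\varepsilon\}$, gives
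$D_n(\mathbf Y)=\oP$. Therefore
\begin{align*}
\underline T_{rs}(\mathbf Y)-\underline T_{rs}(\mathbf Z)
&=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\chi_n(Y_i)-\chi_n(Z_i)\bigr)+\oP\\
&=\frac1n\sum_{i=1}^nv_n(Z_i)'\nabla\chi_n(Z_i)+\oP\\
&=\E[\chi_n(Z)\ell_{v_n}(Z)]+\oP .
\end{align*}
Indeed, $\E[\|v_n(Z)\|^2]$ is bounded, so the Taylor remainder in the second
line is $O(n^{-1/4})$ in $L^1$, and the average in that line has variance
$O(n^{-1/2})$. Its mean is given by (\ref{ibp}). Since $\ell_{v_n}$ is bounded
in $L^2(g)$, we may replace $\chi_n$ by $\psi_{rs}$ in the last line. Now apply
(\ref{cross}) and Lemma~\ref{hajek}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{aligned}]
Write $X_i=L_nZ_i+\mu_n$. The limit law of
$\Delta^*_{\vartheta_n,f,g}=M_{L_n}\vect T(\mathbf Z)$ follows from
(\ref{clt}).

Suppose first that $\check\vartheta=\vartheta+O(n^{-1/2})$ is deterministic.
The residuals $Z_i(\check\vartheta)$ then have the form (\ref{perturb}), with
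$A_n=-\sqrt n\,\check L^{-1}(\check L-L_n)$. By Theorem~\ref{linear} and
(\ref{ML}),
\[
\underline\Delta^*_{\check\vartheta,f}=M_{\check L}\vect T(\mathbf Z)
-M_{\check L}G_{f,g}M_{\check L}'\sqrt n\vecd(\check L-L_n)+\oP .
\]
This is (\ref{expansion}), because $M_{\check L}$ and $M_{L_n}$ tend to $M_L$.

Now let $\check\vartheta$ be random. We have $X_i=LY_i+\mu$ with $Y_i$ of the
form (\ref{perturb}). Lemma~\ref{contig}, applied to the events
$\{\sqrt n\|\check\vartheta-\vartheta\|>c_n\}$ for arbitrary $c_n\to\infty$,
shows that $\check\vartheta$ remains root-$n$ consistent under
$\Prob^{(n)}_{\vartheta_n,g}$. Let $r_n(\theta)$ be the remainder in
(\ref{expansion}) at $\check\vartheta=\theta$, and let $N_c$ bound the number
of possible values of $\check\vartheta$ within $cn^{-1/2}$ of $\vartheta$. Then
\[
\Prob[\|r_n(\check\vartheta)\|>\varepsilon]
\leq\Prob[\sqrt n\|\check\vartheta-\vartheta\|>c]
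+N_c\sup_{\|\theta-\vartheta\|\leq cn^{-1/2}}\Prob[\|r_n(\theta)\|>\varepsilon].
\]
The supremum tends to zero, since the deterministic case covers every sequence
in these balls. Let $n\to\infty$ and then $c\to\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thmbound}, \ref{thmtest} and~\ref{thmestim}}

\begin{proof}[Proof of Theorem~\ref{thmbound}]
(i) Take $g=f$. The off-diagonal entries of $\varphi_f(z)z'-I_p$ are the
$\psi_{rs}(z)$. They are orthogonal to all functions of a single coordinate,
hence to the nuisance tangent space. The diagonal entries
$\varphi_{f_r}(z_r)z_r-1$ belong to that space, being the scores at $\sigma=1$
of the paths $\sigma^{-1}f_r(\cdot/\sigma)$. The efficient score is thus
$M_L\vect\psi(Z)$, with covariance matrix $M_LG_{f,f}M_L'=\Gamma^*_{L,f}$.

Let $H$ have zero diagonal, put $A:=L^{-1}H$, and write $\gamma_{rs}$ for
$\gamma_{rs}(f,f)$. Since $\int y\varphi_{f_r}f_r=1$, we have
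$\rho_{rs}(f,f)=1$, and (\ref{ML}) gives
\[
(\vecd H)'\Gamma^*_{L,f}\vecd H
=\sum_{r<s}\bigl(\gamma_{rs}A_{rs}^2+2A_{rs}A_{sr}+\gamma_{sr}A_{sr}^2\bigr).
\]
By the Cauchy--Schwarz inequality,
$(\int\varphi_{f_r}^2f_r)(\int y^2f_r)\geq1$, with equality only for Gaussian
$f_r$. Hence $\gamma_{rs}\gamma_{sr}>1$, and the sum is positive unless $A$ is
diagonal. In that case $H=LA$ has the same diagonal as $A$, so $A=H=0$.

(ii) The first equality is Lemma~\ref{hajek}(ii). Each entry of
$\Delta_{\vartheta,f}-\Delta^*_{\vartheta,f,f}$ is a linear combination of the
sums $\sum_i(\varphi_{f_r}(|Z_{ir}|)|Z_{ir}|-1)$. These are centered functions
of the order statistics of the $|Z_{ir}|$, which are independent of
$\mathcal S$. Thus
\[
\E[\Delta_{\vartheta,f}\mid\mathcal S]-\underline\Delta^*_{\vartheta,f}
=\E[\Delta^*_{\vartheta,f,f}-\underline\Delta^*_{\vartheta,f}\mid\mathcal S]
=o_{L^2}(1).\qedhere
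\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmtest}]
Corollary~\ref{aligned}, with $\vartheta_n=\vartheta_0+n^{-1/2}\tau$ and
$\check\vartheta=\hat\vartheta_0$, gives
$\underline\Delta^*_{\hat\vartheta_0,f}\tolaw
\mathcal N(\Gamma^*_{L_0,f,g}\tau_2,\Gamma^*_{L_0,f})$. This proves (i). Taking
$\tau=0$ gives (ii), and taking $g=f$ gives the power (\ref{power}), hence
(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmestim}]
Write $\Gamma:=\Gamma^*_{L,f,g}$ and
$u_n:=\sqrt n\vecd(\tilde L-L)=O_{\mathrm P}(1)$. By Assumption~(A),
$\hat\Gamma=\Gamma+\oP$. By Corollary~\ref{aligned} with
$\vartheta_n=\vartheta$,
\[
\underline\Delta^*_{\tilde\vartheta,f}=\Delta^*_{\vartheta,f,g}-\Gamma u_n+\oP=O_{\mathrm P}(1).
\]
As $\Theta$ is open, (\ref{onestep}) applies with probability tending to one,
and
\[
\sqrt n\vecd(\hat{\underline L}_f-L)
=u_n+\Gamma^{-1}(\Delta^*_{\vartheta,f,g}-\Gamma u_n)+\oP
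=\Gamma^{-1}\Delta^*_{\vartheta,f,g}+\oP .
\]
Multiplication by $C'$ gives (\ref{rep2}). Then (\ref{rep1}) follows from
Lemma~\ref{hajek}(ii), and (\ref{rep3}) from (\ref{clt}). For $g=f$, the limit
law in the last display is $\mathcal N(0,(\Gamma^*_{L,f})^{-1})$, which is the
efficiency bound by Theorem~\ref{thmbound}(i).
\end{proof}

\section{The condition on the scores}\label{appscores}

We first show that (\ref{riemann}) is necessary for Theorem~\ref{thmestim}.
Let $f\in\Fulan$ have continuous $\varphi_{f_r}$, and suppose that
(\ref{rep1}) and (\ref{rep2}) both hold at $g=f$ and $L=I_p$. Then
$\underline T(\mathbf Z)-T(\mathbf Z)=\oP$. Fix $r\neq s$ and, with $U_{ir}$ as
in the proof of Lemma~\ref{hajek}, put
\[
\delta_i:=a_r\Bigl(\frac{R_{ir}}{n+1}\Bigr)-a_r(U_{ir}),\qquad
\beta_i:=b_s\Bigl(\frac{R_{is}}{n+1}\Bigr).
\]
Since $b_s$ is monotone, replacing $b_s(U_{is})$ by $\beta_i$ changes
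$T_{rs}(\mathbf Z)$ by $o_{L^2}(1)$. Hence
$n^{-1/2}\sum_iS_{ir}S_{is}\delta_i\beta_i=\oP$. Given the $U$'s, the square of
this sum is at least half of $V_n:=n^{-1}\sum_i\delta_i^2\beta_i^2$ with
probability at least $1/12$, by the Paley--Zygmund inequality. So $V_n=\oP$.
Replacing every $R_{is}$ by $n+1-R_{is}$ leaves the law of $V_n$ unchanged, and
$b_s^2(u)+b_s^2(1-u)\geq b_s^2(1/2)>0$. It follows that
$n^{-1}\sum_i\delta_i^2=\oP$. The triangle inequality and the law of large
numbers for the $a_r^2(U_{ir})$ now give (\ref{riemann}) for $K=a_r$.

Next, (\ref{riemann}) does not follow if $\varphi_{f_r}$ is merely continuous
and a difference of two increasing functions. On $[0,1)$, let
$\lambda(u):=\log\frac{1+u}{1-u}$ and $a(u):=u+\sum_{k\geq1}\eta_k(u)$. Here the
$\eta_k\geq0$ are smooth bumps with disjoint supports in $(0,1)$ and
$\eta_k(k/(k+1))=k$, taken so narrow that $\int_u^1a\leq2(1-u)$ for all $u$ and
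$\int_0^1a^2(1+\lambda^2)<\infty$. Then
\[
b(u):=\int_0^u\Bigl(\int_x^1a\Bigr)^{-1}dx
\]
is an increasing bijection from $[0,1)$ onto $[0,\infty)$, and $b\leq\lambda$.
Let every $f_r$ be the symmetric density with $F_{+r}=b^{-1}$, namely
$f_r(y)=\frac12\int_{F_{+r}(|y|)}^1a$. Differentiation gives $a_r=a$. The
functions $a$, $b$ and $ab$ are square-integrable and $f_r$ is not Gaussian,
so $f\in\Fulan$. Moreover, $\varphi_{f_r}$ is continuously differentiable,
hence a difference of two increasing functions. Yet the left-hand side of
(\ref{riemann}), for $K=a$, is at least $n$.

\end{document}
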